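# Concave Dynamic Potential Games with Noisy Feedback: A Sharp Uniqueness Threshold for Stabilizing Pure Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**—A dynamic potential game has an open-loop equilibrium that solves a single optimal control problem. We ask whether that problem still solves the game when the players can react to measurements. We consider linear dynamics, private convex constraints, a smooth concave potential that is strongly concave in the actions, and a common measurement with Gaussian noise of level $\sigma$. Suppose that the optimal trajectory converges to a stable steady state where the constraints are slack. We prove that there is a critical level $\sigma^\star$, given by the mean growth rate of an explicit product of random matrices. For $\sigma>\sigma^\star$, the control solution is the only pure closed-loop equilibrium that converges uniformly to the steady state. For $\sigma<\sigma^\star$, there is a continuum of such equilibria. This holds for any number of players and any fixed discount factor. Above a second explicit level, the control solution is the only equilibrium, mixed ones included. We also treat the battery-limited multiple access game with a positive battery weight. For almost all channel gains that make transmission worthwhile, its control solution is the only pure closed-loop equilibrium at every positive noise level.

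## I. Introduction

Users of a communication or energy network rarely commit to their future actions. They measure the interference, the load or the price, and they react. A model of such a network should therefore allow *closed-loop* strategies, and it should take into account that measurements are noisy.

Zazo, Valcarcel Macua, Sánchez-Fernández and Zazo [1] proposed to solve constrained *dynamic potential games* (DPG) through one multivariate optimal control problem (MOCP). Their equilibria are *open-loop*. They point out that few closed-loop solutions are known, and they leave imperfect observation for future study. This raises a basic question about their method: when is the MOCP solution the only equilibrium of the game with feedback?

Later work has mostly required a potential on the space of policies [2]–[4]. This is a strong requirement. Under a rank condition, a continuous-time linear-quadratic game meets it only if all players have the same cost [3]. For linear-quadratic-Gaussian games with private signals, linear equilibria are characterized as fixed points in [5].

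Noisy feedback has been studied more deeply in repeated games. The set of public equilibrium payoffs is the largest fixed point of a set-valued map [6]. It has been described as the discount factor tends to one [7], and for two players in continuous time [8]. Scalar conditions for symmetric collusion in Cournot markets appear in [9], [10]. When the signals are weak, every equilibrium is close to a static correlated equilibrium [11], [12]. Bagwell [13] showed that any noise removes a first mover's advantage in pure strategies, although not in mixed ones [14]. To our knowledge, no earlier result gives the exact noise level at which new equilibria branch off the open-loop one for a general class of games, even without a state.

Our main contribution is that level (Theorem 2). From the Riccati equation of the MOCP, the externalities and the sensor, we build a random linear recursion with mean growth rate $\rho(\sigma)$. Let $\beta$ be the discount factor, and let Assumptions 1–3 below hold (concavity, and a stable steady state with slack constraints). The MOCP solution is then the only stabilizing pure equilibrium if $\beta\rho(\sigma)<1$, and it belongs to a continuum of them if $\beta\rho(\sigma)>1$. The equilibria are exact, and strategies may depend on the whole history. Theorem 1 gives a sufficient noise level for uniqueness among all equilibria, and needs no steady state.

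Our second contribution concerns exhaustible batteries, whose constraints are active in the limit. For a class that contains the multiple access game of [1] with generic gains, any positive noise makes the MOCP solution the only pure equilibrium (Theorem 3 and Corollary 1).

Several ingredients come from earlier work. Theorem 1 combines Neyman's argument for concave potential games [15] with a variance bound of the kind used in [12]. Lemma 2 extends the idea of [13]. Growth rates of matrix products decide uniqueness in linear regime-switching models [16], and randomly evolving payoff weights appear in recursive contracts [17]. The extremal norms in Lemma 3 are due to Protasov [18].

**Outline:** Sec. II states the model, and Sec. III derives optimality conditions and Theorem 1. Sec. IV proves the threshold theorem. Secs. V and VI treat energy demand and multiple access, and Sec. VII concludes.

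## II. Problem Setting

At each time $t\ge0$, player $i\in\mathcal Q=\{1,\dots,Q\}$ chooses a vector $u^i_t$. The state $x_t\in\mathbb R^S$ starts at a known $x_0$ and follows
$$x_{t+1}=Ax_t+Bu_t,\qquad Bu=\textstyle\sum_iB_iu^i. \tag{1}$$
We write $z_t=(x_t,u_t)$. The case $S=0$ is a repeated game. Player $i$ must satisfy
$$(E_ix_t,u^i_t)\in\mathcal C^i\quad\text{for all }t, \tag{2}$$
where $\mathcal C^i$ is closed and convex. The constraints are *private*: $E_iA^kB_j=0$ for $j\ne i$ and $k\ge0$. Thus (2) defines a convex set $\mathcal U^i$ of action sequences of player $i$.

The utilities have the separable form of [1, Lemma 3]:
$$\pi^i(z)=\Pi(z)+\Theta^i(E_i'x,u^{-i}),\qquad E_i'A^kB_i=0\ \ (k\ge0). \tag{3}$$
The last condition says that player $i$ cannot change $\Theta^i$ through the dynamics. It is not stated in [1], but without it $\Pi$ need not be a potential. For $0<\beta<1$, the MOCP is
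$$\mathcal P:\quad \underset{u\in\prod_i\mathcal U^i}{\text{maximize}}\ \ \Phi(u)=\sum_{t\ge0}\beta^t\,\Pi(z_t).$$

After acting at time $t$, the players observe
$$y_t=Hz_t+\sigma\xi_t,\qquad Hz=Cx+\textstyle\sum_iD_iu^i. \tag{4}$$
Here $\sigma>0$, and the $\xi_t$ are independent standard Gaussian vectors in $\mathbb R^d$. The players remember their own actions and receive no other information.

**Definition 1.** A *pure strategy* of player $i$ is a sequence of Borel functions $u^i_t(y_0,\dots,y_{t-1})$ that satisfies (2) almost surely (a.s.). A profile is a *Nash equilibrium* (NE) if no player $i$ can increase $J^i=\mathbb E\sum_t\beta^t\pi^i(z_t)$ by changing its own strategy.

All profiles give equivalent laws to each finite history, so feasibility does not depend on the profile. We identify profiles that agree a.s.

In Lemma 1 and Theorem 1 we also allow *general strategies*. For these, there is a random element $\omega$ independent of the noise, and $u^i_t$ is measurable for a prescribed sub-$\sigma$-field of $\mathcal F_t=\sigma(\omega,y_0,\dots,y_{t-1})$. This covers mixing, correlation devices, and players who see only some components of $y$. For pure strategies $\omega$ is absent.

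Given a profile, (4) is a causal bijection between observations and noises. We can therefore regard the profile as an adapted function of either sequence. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\|u\|^2=\sum_t\beta^t|u_t|^2$.

**Assumption 1.** The sets $\mathcal U^i$ are nonempty, all feasible trajectories lie in one compact convex set, and $\sup_k\|A^k\|<\infty$. On an open convex neighborhood of that set, $\Pi$ and the $\pi^i$ are twice continuously differentiable and $\Pi$ is concave.

**Assumption 2.** $\Pi(x,u)+\frac m2|u|^2$ is concave for some $m>0$.

The feasible set is compact in the product topology, and $\Phi$ is continuous. Under both assumptions, every initial segment $(u_0,\dots,u_{t-1})$ of a feasible sequence therefore has a unique *optimal continuation* for $\mathcal P$. This continuation is a Borel function of the segment, because its graph is Borel. Taking $t=0$ gives the MOCP solution $u^\star$, with trajectory $z^\star$.

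Playing $u^\star$ and ignoring the observations is always an NE. Indeed, by (3), a deviation changes the deviator's discounted utility and $\Phi$ by the same amount on every sample path. The question is whether there are other equilibria.

## III. Optimality Conditions with Noisy Feedback

For a given profile, let $W^i,Z^i,p^i,g^i$ be the unique bounded adapted processes such that
$$\begin{aligned}
W^i_t&=\pi^i(z_t)+\beta\,\mathbb E_tW^i_{t+1},\qquad Z^i_t=\tfrac\beta\sigma\,\mathbb E_t[\xi_tW^i_{t+1}],\\
p^i_t&=\nabla_x\Pi(z_t)+C^\top Z^i_t+\beta A^\top\mathbb E_tp^i_{t+1},\\
g^i_t&=\nabla_{u^i}\Pi(z_t)+D_i^\top Z^i_t+\beta B_i^\top\mathbb E_tp^i_{t+1}.
\end{aligned}\tag{5}$$
Here $W^i$ is the continuation utility, $p^i$ the costate and $g^i$ the gradient. The term $Z^i$ is the incentive to influence the measurement. When it vanishes, all players share the same costate, as in [1].

Consider a deviation $\tilde u^i$. Let $\Delta_t=(\Delta x_t,\Delta u_t)=\tilde z_t-z_t$, with both trajectories evaluated at the same $(\omega,y)$. Let $\tilde{\mathbb E}$ denote expectation under the deviation.

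**Lemma 1.** *Let Assumption 1 hold. Suppose that each $W^i_t$ and each $p^i_t$ lies within $\kappa$ of a deterministic value. Then the gain from the deviation is*
$$\sum_t\beta^t\,\tilde{\mathbb E}\big[g^i_t\cdot\Delta u^i_t+\Pi(\tilde z_t)-\Pi(z_t)-\nabla\Pi(z_t)\cdot\Delta_t\big]+\mathrm{Rem}, \tag{6}$$
*where $|\mathrm{Rem}|\le c\kappa\,\tilde{\mathbb E}\|\Delta u^i\|^2$ and $c$ depends only on $A,B,H,\beta,\sigma$. At an NE, every deviation satisfies*
$$\sum_t\beta^t\,\mathbb E[g^i_t\cdot\Delta u^i_t]=\sum_t\beta^t\,\mathbb E\big[(\nabla\Pi(z_t)+H^\top Z^i_t)\cdot\Delta_t\big]\le0. \tag{7}$$

*Proof:* We drop the index $i$ from $W,Z,p,g$. Keep $\xi_t=(y_t-Hz_t)/\sigma$ as defined by the original profile. Under the deviation, its conditional law is $N(\mu_t,I)$ with $\mu_t=H\Delta_t/\sigma$. If $f$ lies within $\kappa$ of a constant, differentiating the Gaussian density gives
$$|\mathbb Ef(\xi+\mu)-\mathbb Ef(\xi)|\le\kappa|\mu|,\qquad |\mathbb Ef(\xi+\mu)-\mathbb Ef(\xi)-\mu\cdot\mathbb E[\xi f(\xi)]|\le\kappa|\mu|^2.$$
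By (3) and telescoping, the gain equals
$$\sum_t\beta^t\,\tilde{\mathbb E}\big[\Pi(\tilde z_t)-\Pi(z_t)+\beta(\tilde{\mathbb E}_t-\mathbb E_t)W_{t+1}\big].$$
The last term in the bracket is $Z_t\cdot H\Delta_t$, with an error of at most $\kappa|\mu_t|^2$. From (1) and (5),
$$(\nabla\Pi(z_t)+H^\top Z_t)\cdot\Delta_t=g_t\cdot\Delta u^i_t+p_t\cdot\Delta x_t-\beta\,\mathbb E_tp_{t+1}\cdot\Delta x_{t+1}. \tag{8}$$
Now $\Delta x_0=0$, and $\Delta x_{t+1}$ is $\mathcal F_t$-measurable. Hence the last two terms of (8) contribute
$$\sum_t\beta^{t+1}\,\tilde{\mathbb E}\big[(\tilde{\mathbb E}_t-\mathbb E_t)p_{t+1}\cdot\Delta x_{t+1}\big],$$
whose absolute value is at most $\kappa\sum_t\beta^{t+1}\tilde{\mathbb E}[|\mu_t||\Delta x_{t+1}|]$. Since $\sum_k\beta^{k/2}\|A^k\|<\infty$, Young's convolution inequality gives $\|\Delta x\|\le c\|\Delta u^i\|$ on every path. This proves (6).

The equality in (7) follows by summing (8) under $\mathbb E$. For the inequality, apply (6) to $u^i+\varepsilon\Delta u^i$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. All integrands are bounded, and the law of each finite history converges in total variation. ∎

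The next lemma shows that feedback cannot be used for only finitely many steps. For a pure profile, let $\mathcal D_t\in\mathcal F_t$ be the event that, with conditional probability one given $\mathcal F_t$, play follows the optimal continuation of $(u_0,\dots,u_{t-1})$. Inclusions between events are understood up to null sets.

**Lemma 2.** *Let Assumption 1 hold, let optimal continuations be unique, and let $u$ be a pure NE.*

1. *If all actions coincide with $\mathcal F_t$-measurable variables on an event $\mathcal E\in\mathcal F_t$, then $\mathcal E\subseteq\mathcal D_t$.*
2. *We have $\{\mathbb P(\mathcal D_{t+1}\mid\mathcal F_t)=1\}\subseteq\mathcal D_t$. In particular, if $\mathbb P(\mathcal D_t)=1$ for some $t$, then $u=u^\star$.*

*Proof:* On $\mathcal E$ we have $Z^i_s=0$ for $s\ge t$. Let $\tilde u$ switch to the optimal continuation at time $t$ on $\mathcal E$, and equal $u$ otherwise. Apply (7) to each $\tilde u^i$ and add the results. By linearity of (1),
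$$\sum_s\beta^s\,\mathbb E[\nabla\Pi(z_s)\cdot(\tilde z_s-z_s)]\le0.$$
Concavity gives $\mathbb E[\Phi(\tilde u)-\Phi(u)]\le0$. But $\Phi(\tilde u)\ge\Phi(u)$ on every path, with equality only if $\tilde u=u$. This proves part 1.

Part 2 follows from part 1, because the optimal continuation of $(u_0,\dots,u_t)$ is $\mathcal F_t$-measurable. ∎

Under Assumption 1 there are constants $L$ and $G$ such that
$$\sum_i\sum_t\beta^t|\pi^i(z_t)-\pi^i(z^\star_t)|^2\le L^2\|u-u^\star\|^2,\qquad \|H\Delta\|\le G\|\Delta u^i\|$$
for every feasible sequence $u$ and every unilateral change $\Delta u^i$.

**Theorem 1.** *Under Assumptions 1–2, $u^\star$ is the only NE in general strategies whenever*
$$\sigma>\bar\sigma=\frac{LG}{m}\sqrt{\frac\beta{1-\beta}}.$$

*Proof:* Let $u$ be an NE and put $\epsilon^2=\mathbb E\|u-u^\star\|^2$. Assumption 2 and the optimality of $u^\star$ give
$$\sum_t\beta^t\nabla\Pi(z_t)\cdot(z^\star_t-z_t)\ge m\|u-u^\star\|^2.$$
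Add the inequalities (7) for $\tilde u^i=u^{\star i}$ and use Cauchy–Schwarz:
$$m\epsilon^2\le G\epsilon\Big(\sum_i\mathbb E\|Z^i\|^2\Big)^{1/2}. \tag{9}$$
Fix $i$. Let $f_t$ and $w_t$ be the differences between $\pi^i(z_t)$, $W^i_t$ and their values under $u^\star$. Bessel's inequality gives
$$\sigma^2|Z^i_t|^2\le\beta^2\,\mathrm{Var}(w_{t+1}\mid\mathcal F_t)=\beta^2\,\mathbb E_tw_{t+1}^2-(w_t-f_t)^2.$$
Since $\beta w^2-(w-f)^2\le\beta f^2/(1-\beta)$ for all real $w$, the discounted sum yields
$$\sigma^2\,\mathbb E\|Z^i\|^2\le\frac{\beta}{1-\beta}\,\mathbb E\|f\|^2.$$
Thus (9) gives $\epsilon^2\le(\bar\sigma/\sigma)\epsilon^2$, so $\epsilon=0$. ∎

## IV. The Uniqueness Threshold

We first define the random recursion and study it as a linear problem. We then transfer the result to the game.

Suppose that $z^\star_t\to\bar z=(\bar x,\bar u)$, and let $R=-\nabla^2\Pi(\bar z)$. Let $x^\top Px$ be the minimum of $\sum_t\beta^tz_t^\top Rz_t$ subject only to (1), starting from $x$. Then
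$$M=R_{uu}+\beta B^\top PB\succ0,\quad F=M^{-1}(R_{ux}+\beta B^\top PA),\quad P=R_{xx}+\beta A^\top PA-F^\top MF. \tag{10}$$

**Assumption 3.** The trajectory $z^\star$ converges to $\bar z$, each $(E_i\bar x,\bar u^i)$ is interior to $\mathcal C^i$, and $A_c=A-BF$ has spectral radius less than one.

The constraints may be active during the transient.

**Definition 2.** A profile is *stabilizing* if $\operatorname{ess\,sup}|z_t-\bar z|\to0$ as $t\to\infty$.

With all gradients taken at $\bar z$, set
$$\gamma^i=(I-\beta A_c^\top)^{-1}(\nabla_x\pi^i-F^\top\nabla_u\pi^i),\qquad b^i=\nabla_u\pi^i+\beta B^\top\gamma^i. \tag{11}$$
The vector $b^i$ measures the effect on player $i$ of a single change of action, followed by the linearized MOCP policy. For $\zeta=(n^i,\chi^i)_{i\in\mathcal Q}\in(\mathbb R\times\mathbb R^S)^Q$, consider the recursion
$$\begin{aligned}
a_t&=M^{-1}\textstyle\sum_jn^j_tb^j-F\sum_j\chi^j_t,\\
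\chi^i_{t+1}&=A\chi^i_t+B_ia^i_t,\\
n^i_{t+1}&=n^i_t+\sigma^{-1}\xi_t\cdot(C\chi^i_t+D_ia^i_t).
\end{aligned}\tag{12}$$
One can read $n^i$ as a weight on player $i$, $a$ as the response of the MOCP to these weights, and $\chi^i$ as player $i$'s contribution to the state.

Write (12) as $\zeta_{t+1}=K(\xi_t)\zeta_t$, where $K(\xi)=K_0+\sigma^{-1}\sum_{k=1}^d\xi^kK_k$. Define
$$\Lambda_t=K(\xi_{t-1})\cdots K(\xi_0),\qquad \rho(\sigma)=\lim_{t\to\infty}(\mathbb E\|\Lambda_t\|)^{1/t}. \tag{13}$$
The limit exists by submultiplicativity.

The matrix $K_0$ has spectral radius one. Indeed, it leaves $n$ unchanged. When $n=0$ it multiplies $\sum_j\chi^j$ by $A_c$, and when this sum also vanishes it multiplies each $\chi^i$ by $A$.

For $0<\theta\le1$, let $X_\theta$ be the Banach space of adapted processes with finite norm $\sup_t\theta^{-t}\operatorname{ess\,sup}|V_t|$. Define
$$(\mathcal TV)_t=\beta\,\mathbb E_t[K(\xi_t)^\top V_{t+1}].$$

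**Lemma 3.** *Under Assumptions 1–3, the following hold.*

1. *There is $\sigma^\star\in[0,\infty)$ such that $\beta\rho(\sigma)<1$ for $\sigma>\sigma^\star$ and $\beta\rho(\sigma)>1$ for $\sigma<\sigma^\star$.*
2. *Fix $\sigma$. For all but finitely many $\theta$, the operator $I-\mathcal T$ maps $X_\theta$ onto itself. For these $\theta$, if a vector $\zeta$ is orthogonal to $V_0$ for every $V\in\ker(I-\mathcal T)$, then $\sum_t(\beta\theta)^t\,\mathbb E|\Lambda_t\zeta|<\infty$. In particular, the kernel is nonzero if $\beta\theta\rho(\sigma)>1$.*

*Proof:* Choose a basis in which $K_0,\dots,K_d$ are block upper triangular, and in which the matrices of each diagonal block have no common nontrivial invariant subspace. We claim that block $j$ has a norm and a number $\rho_j\ge0$ such that
$$\mathbb E\|K^{(j)}(\xi)\zeta\|_j=\rho_j\|\zeta\|_j\quad\text{for all }\zeta. \tag{14}$$
The seminorms with mean one on the unit sphere form a compact convex set. Map $f$ to the normalization of $f+\mathbb Ef(K^{(j)}(\xi)\,\cdot\,)$. Schauder's theorem gives a fixed point, which satisfies (14). Its null space is invariant under every $K^{(j)}(\xi)$ and hence is zero. This proves the claim.

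Clearly $\rho\ge\max_j\rho_j$. In the norm $\sum_j\eta^{-j}\|\zeta_j\|_j$, one step multiplies the expected norm by at most $\max_j\rho_j+O(\eta)$. Letting $\eta\downarrow0$ shows that $\rho=\max_j\rho_j$.

For part 1, let $\sigma'>\sigma$ and $\tau=\sigma/\sigma'$. Let $\eta_s$ be independent Bernoulli variables with mean $\tau$. The product (13) at level $\sigma'$ is the average over $(\eta_s)$ of the product of the $K(\eta_s\xi_s)$ at level $\sigma$. By (14) and Jensen's inequality, $\|K_0^{(j)}\|_j\le\rho_j(\sigma)$. Separating the event $\eta_0=\dots=\eta_{t-1}=0$, we obtain
$$\rho_j(\sigma')^t\le\big(1-(1-\tau)^t\big)\rho_j(\sigma)^t+(1-\tau)^t\big\|(K_0^{(j)})^t\big\|_j.$$
The right side is at most $\rho_j(\sigma)^t$. If $\rho_j(\sigma)>1$, it is strictly smaller for large $t$. Thus $\rho$ is nonincreasing, and strictly decreasing wherever it exceeds one. In a norm with $\|K_0\|<1/\beta$, we have $\rho(\sigma)\le\|K_0\|+O(1/\sigma)$. Hence $\sigma^\star=\inf\{\sigma:\beta\rho(\sigma)<1\}$ has the stated properties.

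For part 2, let $Y$ be the space of adapted processes with $\sum_t\mathbb E|\zeta_t|<\infty$. Its dual is $X_\theta$ under the pairing $\sum_t\theta^{-t}\,\mathbb E[\zeta_t\cdot V_t]$. The operator $I-\mathcal T$ is the adjoint of the operator $\mathcal S$ on $Y$ given by
$$(\mathcal S\zeta)_0=\zeta_0,\qquad(\mathcal S\zeta)_{t+1}=\zeta_{t+1}-\beta\theta K(\xi_t)\zeta_t.$$
Let $N_j(\zeta)$ be the sum over $t$ of the expected $j$-th block norm of $\zeta_t$. Since $\xi_t$ is independent of $\zeta_t$, (14) and the reverse triangle inequality give
$$|1-\beta\theta\rho_j|\,N_j(\zeta)\le N_j(\mathcal S\zeta)+c\sum_{l>j}N_l(\zeta).$$
Suppose that $\beta\theta\rho_j\ne1$ for all $j$. Downward induction on $j$ shows that $\mathcal S$ is bounded below. By the closed range theorem, its adjoint is onto, and its range is the annihilator of $\ker(I-\mathcal T)$. A vector $\zeta$ as in the statement therefore has $(\zeta,0,0,\dots)$ in the range of $\mathcal S$. The preimage is $((\beta\theta)^t\Lambda_t\zeta)_t$, so this process belongs to $Y$. ∎

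We also need a continuous version of Graves' theorem [20].

**Lemma 4.** *Let $\mathcal K$ be a bounded linear surjection between Banach spaces. Let $\mathcal N$ be a map between the same spaces whose Lipschitz constant on the ball of radius $r$ about $0$ tends to zero with $r$. For all small $e$ and $f$ there is $e'$, continuous in $(e,f)$, such that*
$$(\mathcal K-\mathcal N)(e')=(\mathcal K-\mathcal N)(e)+f,\qquad\|e'-e\|\le c\|f\|.$$

*Proof:* By the Bartle–Graves theorem [21], $\mathcal K$ has a continuous right inverse $\mathcal R$ with $\|\mathcal Rf\|\le c_0\|f\|$. Starting from $(e_0,f_0)=(e,f)$, set $e_{k+1}=e_k+\mathcal Rf_k$ and $f_{k+1}=\mathcal N(e_{k+1})-\mathcal N(e_k)$. For small data, $\|f_{k+1}\|\le\|f_k\|/2$. Hence $e_k$ converges uniformly in $(e,f)$, and its limit has the required properties. ∎

We can now state the main result.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\sigma^\star=\inf\{\sigma>0:\beta\rho(\sigma)<1\}$.*

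1. *If $\sigma>\sigma^\star$, then $u^\star$ is the only stabilizing pure NE. Moreover, for some $\delta>0$ it is the only pure NE with $\limsup_t\operatorname{ess\,sup}|z_t-\bar z|<\delta$.*
2. *If $\sigma<\sigma^\star$, there are distinct stabilizing pure NE $u^\varepsilon$, one for each sufficiently small real $\varepsilon$. They converge to $\bar z$ exponentially, and $\sup_t\operatorname{ess\,sup}|u^\varepsilon_t-u^\star_t|=O(|\varepsilon|)$.*
3. *Suppose that $x_0=\bar x$, and that $\limsup_t(\mathbb E|\Lambda_t\zeta|)^{1/t}>1/\beta$ for every $\zeta$ with $n\ne0$ and $\chi=0$. Then the payoff vectors of stabilizing pure NE fill a neighborhood in $\mathbb R^Q$ of the payoff vector of $u^\star$.*

The theorem reduces a question about all history-dependent strategies to the growth of a recursion of dimension $Q(S+1)$. In case 3, some equilibria are better than the MOCP solution for every player, and others are worse for every player.

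*Proof:* There are five steps. The first rewrites the equilibrium conditions near $\bar z$ in terms of $\mathcal T$, and the second proves uniqueness. The third constructs solutions near $\bar z$, and the fourth joins them to the constrained transient. The fifth proves part 3.

*First step.* Suppose that a pure NE stays close to $\bar z$ from time $T$ on. The constraints are then uniformly slack. Since the powers of $A$ are bounded, adding a small multiple of $g^i_t$ to $u^i_t$ at one time $t\ge T$ is feasible. By (7),
$$g^i_t=0\qquad(i\in\mathcal Q,\ t\ge T). \tag{15}$$
Applying this to $u^\star$ and letting $t\to\infty$ gives a vector $\bar p$ with
$$\bar p=\nabla_x\Pi(\bar z)+\beta A^\top\bar p,\qquad \nabla_u\Pi(\bar z)+\beta B^\top\bar p=0.$$
Introduce the variables
$$\begin{aligned}
\hat x_t&=x_t-\bar x,& v_t&=u_t-\bar u+F\hat x_t,\\
w^i_t&=W^i_t-\frac{\pi^i(\bar z)}{1-\beta}-\gamma^i\cdot\hat x_t,\qquad& r^i_t&=p^i_t-\bar p+P\hat x_t.
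\end{aligned}$$
Since $\hat x_{t+1}$ is $\mathcal F_t$-measurable, $Z^i_t=\frac\beta\sigma\mathbb E_t[\xi_tw^i_{t+1}]$. By (10) and (11), equations (1), (5) and (15) become
$$\begin{aligned}
\hat x_{t+1}&=A_c\hat x_t+Bv_t,\\
(Mv_t)^i&\simeq D_i^\top Z^i_t+\beta B_i^\top\mathbb E_tr^i_{t+1},\\
w^i_t&\simeq b^i\cdot v_t+\beta\,\mathbb E_tw^i_{t+1},\\
r^i_t&\simeq-F^\top Mv_t+C^\top Z^i_t+\beta A^\top\mathbb E_tr^i_{t+1}.
\end{aligned}\tag{16}$$
Each $\simeq$ omits the first-order Taylor remainder of $\nabla\Pi$ or $\pi^i$. This remainder is a $C^1$ function of $(\hat x_t,v_t)$ that vanishes at zero together with its derivative.

Let $V=(w^i,r^i)_i$, and let $v=\mathcal GV$ solve the second line without its remainder. Substitute this $v$ in the last two right sides, and pair them with a fixed $\zeta=(n^i,\chi^i)_i$. The terms containing $v_t$ add up to $a\cdot Mv_t$, with $a$ as in (12). The total is therefore
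$$\beta\,\mathbb E_t\sum_i\Big[\big(n^i+\sigma^{-1}\xi_t\cdot(C\chi^i+D_ia^i)\big)w^i_{t+1}+(A\chi^i+B_ia^i)\cdot r^i_{t+1}\Big]=\zeta\cdot(\mathcal TV)_t.$$
Count time from $T$ and put $e=(\hat x,v,V)$. The exact system with initial state $x$ is thus equivalent to
$$\mathcal Le-\mathcal N(e)=(x-\bar x,0,0,0), \tag{17}$$
where
$$\mathcal Le=\big(\hat x_T,\ (\hat x_{t+1}-A_c\hat x_t-Bv_t)_{t\ge T},\ v-\mathcal GV,\ V-\mathcal TV\big).$$
The map $\mathcal N$ collects the remainders. It acts pointwise, vanishes at zero, and has the Lipschitz property of Lemma 4 in every $X_\theta$.

The operator $\mathcal L$ is triangular. If $\theta$ exceeds the spectral radius of $A_c$, it is invertible, or onto, whenever $I-\mathcal T$ is. Moreover, $e\mapsto V$ is then a bijection between their kernels.

*Second step.* Let $\sigma>\sigma^\star$. On $X_1$ we have $\|\mathcal T^k\|\le\beta^k\,\mathbb E\|\Lambda_k\|$, whatever the initial $\sigma$-field $\mathcal F_T$. Since $\beta\rho<1$, the Neumann series converges. So $\mathcal L$ has a bounded inverse, with a bound independent of $T$. This inverse preserves the closed subspace of processes that are $\mathcal F_T$-measurable at all times.

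Consider a pure NE with $|z_t-\bar z|\le\delta$ for $t\ge T$. By (5), its process $e$ has norm $O(\delta)$. For small $\delta$, the map
$$e\mapsto\mathcal L^{-1}\big((\hat x_T,0,0,0)+\mathcal N(e)\big)$$
is a contraction of a ball of radius $O(\delta)$ that contains this process. Its iterates starting from zero are $\mathcal F_T$-measurable, and hence so is its fixed point $e$. Lemma 2 gives $u=u^\star$, which proves part 1.

*Third step.* Let $\sigma<\sigma^\star$. Choose $\theta<1$ above the spectral radius of $A_c$, with $\beta\theta\rho>1$, and outside the exceptional set of Lemma 3. From now on, processes in $X_\theta$ depend only on $\xi_T,\xi_{T+1},\dots$

On deterministic processes, $(\mathcal TV)_t=\beta K_0^\top V_{t+1}$. Hence $\mathcal L$ is invertible on that subspace, in both $X_\theta$ and $X_1$. By contraction, (17) has a deterministic solution $e^0(x)\in X_\theta$ for $x$ near $\bar x$. It is Lipschitz in $x$, and it is the only small deterministic solution in $X_1$. Fix $T$ so large that the tail of $u^\star$ is $e^0(x^\star_T)$.

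By Lemma 3, $\mathcal L$ is onto and has a nonzero kernel element, which cannot be deterministic. Choose a bounded linear functional $\varphi$ that equals one on this element and vanishes on deterministic processes. Then $(\mathcal L,\varphi)$ is onto. Apply Lemma 4 at $e^0(x)$ with $f=(0,\varepsilon)$. We obtain solutions $e(x,\varepsilon)$ of (17), continuous in $x$, such that
$$\varphi(e(x,\varepsilon))=\varepsilon,\qquad\|e(x,\varepsilon)-e^0(x)\|\le c|\varepsilon|. \tag{18}$$

*Fourth step.* Let $\mathcal H$ be the set of deterministic segments $q=(u_0,\dots,u_{T-1})$ that satisfy (2) for $t<T$. It is a product of closed convex sets, one for each player. Let $q^\star$ be the initial segment of $u^\star$.

For $q\in\mathcal H$ near $q^\star$, consider the profile that plays $q$ and then follows $e(x_T,\varepsilon)$. It is feasible, because its tail stays near $\bar z$. Bounded solutions of (5) are unique, so the profile satisfies (15). For $t<T$ it has $Z^i_t=0$, and the vector $g(q,\varepsilon)=(\beta^tg^i_t)_{i,\,t<T}$ is deterministic and continuous in $q$. We have
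$$\begin{aligned}
|g(q,\varepsilon)-g(q,0)|&\le c|\varepsilon|,\\
g(q^\star,0)\cdot(q-q^\star)&\le0,\\
(g(q,0)-g(q^\star,0))\cdot(q-q^\star)&\le-m\beta^T|q-q^\star|^2.
\end{aligned}\tag{19}$$
The first inequality follows from (18). The second is (7) for $u^\star$, since a small move from $q^\star$ toward $q$ keeps the tail feasible. For the third, (8) and (15) show that the left side equals
$$\sum_{t\ge0}\beta^t(\nabla\Pi(z_t)-\nabla\Pi(z^\star_t))\cdot(z_t-z^\star_t),$$
to which Assumption 2 applies.

Let $\mathcal H'$ be the intersection of $\mathcal H$ with a small closed ball about $q^\star$. By Brouwer's theorem, the projection of $q+g(q,\varepsilon)$ onto $\mathcal H'$ has a fixed point $q^\varepsilon$. It satisfies
$$g(q^\varepsilon,\varepsilon)\cdot(q-q^\varepsilon)\le0\quad\text{for all }q\in\mathcal H'. \tag{20}$$
Taking $q=q^\star$ and using (19) gives $|q^\varepsilon-q^\star|=O(|\varepsilon|)$. For small $\varepsilon$, the point $q^\varepsilon$ is interior to the ball, so (20) extends to all of $\mathcal H$ by convexity.

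Let $u^\varepsilon$ be the profile associated with $q^\varepsilon$, and consider an arbitrary deviation by player $i$. By (15) and (20), $\sum_t\beta^tg^i_t\cdot\Delta u^i_t\le0$ on almost every path. By (18), Lemma 1 applies with $\kappa=O(|\varepsilon|)$. From (6) and Assumption 2, the gain is at most
$$\big(-m/2+O(|\varepsilon|)\big)\,\tilde{\mathbb E}\|\Delta u^i\|^2\le0.$$
Hence $u^\varepsilon$ is an NE. A profile determines its process $e$, so (18) shows that these equilibria are distinct and within $O(|\varepsilon|)$ of $u^\star$. They converge exponentially because $\theta<1$. This proves part 2.

*Fifth step.* If $x_0=\bar x$, the constant sequence $\bar u$ is feasible and has zero gradient. It therefore equals $u^\star$, and we can take $T=0$.

The growth rate in part 3 takes finitely many values as $n$ varies, because its sublevel sets are subspaces. We can thus choose $\theta$ as in the third step so that $\sum_t(\beta\theta)^t\,\mathbb E|\Lambda_t(n,0)|=\infty$ for every $n\ne0$. By Lemma 3, the initial values $w_0$ of kernel elements span $\mathbb R^Q$. So $e\mapsto(\mathcal Le,w_0)$ is onto.

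Lemma 4 at $e=0$ now gives a solution of (17) with any prescribed small $w_0$ and with norm $O(|w_0|)$. It is an NE by the last estimate of the fourth step. Its payoff to player $i$ is $\pi^i(\bar z)/(1-\beta)+w^i_0$. ∎

The potential contributes nothing to $b^i$: replacing $\pi^i$ by $\Pi$ in (11) gives $\gamma^i=\bar p$ and $b^i=0$. The vectors $b^i$ thus come entirely from the terms $\Theta^i$, which the MOCP discards. If they all vanish, (12) is triangular with deterministic diagonal blocks, so $\rho=1$ and $\sigma^\star=0$.

For numerical work, Cauchy–Schwarz bounds $\rho(\sigma)^2$ by the spectral radius of $K_0\otimes K_0+\sigma^{-2}\sum_{k\ge1}K_k\otimes K_k$. Convergent upper and lower bounds for limits of the form (13) are given in [19].

## V. Energy Demand with Noisy Meters: Explicit Thresholds

### A. One meter for the total load

Each of $Q\ge2$ users draws power $u^i\in[0,\nu]$, values it at $\nu$ per unit, and pays a price equal to the total load. Only the total is measured:
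$$\pi^i=u^i\Big(\nu-\sum_ju^j\Big),\qquad y_t=\sum_ju^j_t+\sigma\xi_t.$$
The potential is $\nu\sum_ju^j-\frac12|u|^2-\frac12(\sum_ju^j)^2$, and the MOCP assigns $\bar u=\nu/(Q+1)$ to each user. We have $M=I+\mathbf{11}^\top$ and $b^i=\bar u(\mathbf e_i-\mathbf 1)$, so
$$K(\xi)=I+\frac{\bar u\,\xi}{\sigma}(I+\mathbf{11}^\top)^{-1}(I-\mathbf{11}^\top).$$
The matrix $(I+\mathbf{11}^\top)^{-1}(I-\mathbf{11}^\top)$ has eigenvalue $1$ on $\mathbf 1^\perp$ and eigenvalue $-(Q-1)/(Q+1)$ on $\mathbf 1$. Let $\psi(k)=\mathbb E|1+k\xi|$, which is even and increases for $k\ge0$. Then $\rho(\sigma)=\psi(\bar u/\sigma)$, and
$$\sigma^\star=\frac{\bar u}{\psi^{-1}(1/\beta)}.$$
For $\beta=0.9$ this is about $1.14\,\bar u$. As $\beta\to1$, it is asymptotic to $\bar u\sqrt{2\log(1/(1-\beta))}$.

The critical directions lie in $\mathbf 1^\perp$. To first order, they redistribute the load without changing its total. An analysis restricted to symmetric play, as in [9], [10], does not detect them.

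### B. One meter for each user

Let $Q=2$, $u^i\in[-1,1]$, $\ell>0$, and
$$\pi^i=-\tfrac m2(u^i)^2+\ell u^{-i},\qquad y^i_t=u^i_t+\sigma\xi^i_t.$$
With $k=\ell/(m\sigma)$, the recursion is $K(\xi)n=(n^1+k\xi^1n^2,\ n^2+k\xi^2n^1)$. These matrices have no common invariant line. By (14), every $n\neq0$ grows at rate $\rho$, so part 3 of Theorem 2 applies for all $\sigma<\sigma^\star$.

For a unit vector $n$, Taylor expansion gives
$$\mathbb E|K(\xi)n|=1+\tfrac{k^2}2\big((n^1)^4+(n^2)^4\big)+O(k^3)\ge1+\tfrac{k^2}4-O(k^3).$$
Hence $\sigma^\star\ge(\frac12-o(1))\,\ell/(m\sqrt{1-\beta})$ as $\beta\to1$. Theorem 1 applies with $G=1$ and $L=\ell+m/2$, so
$$\sigma^\star\le\bar\sigma\le(2+m/\ell+o(1))\,\sigma^\star.$$
The order $(1-\beta)^{-1/2}$ in Theorem 1 therefore cannot be improved.

## VI. Dynamic Multiple Access Channel: Pure Uniqueness at Every Noise Level

### A. Games with exhaustible batteries

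Let each player spend a battery by choosing a scalar power, with peak value $P^i_{\max}>0$:
$$x^i_{t+1}=x^i_t-u^i_t,\qquad0\le u^i_t\le\min\{P^i_{\max},x^i_t\},\qquad\pi^i(u)=\Pi(u)-\Pi(0,u^{-i}). \tag{21}$$
Assumption 3 fails here, because the powers tend to zero. The horizon is still infinite, and a player could keep some energy indefinitely as a threat. Backward induction in time is therefore unavailable, and we argue on the battery level instead.

**Theorem 3.** *In game (21), let $\Pi$ be concave and twice continuously differentiable near $\prod_i[0,P^i_{\max}]$, with $\partial_i\partial_j\Pi\le0$ and $c_i=\partial_i\Pi(0)>0$ for all $i,j$. Suppose that the MOCP has a unique solution $u^\star(x)$ from every state $0\le x\le x_0$. Then, for every sensor (4), every $\sigma>0$ and every $\beta\in(0,1)$, the only pure NE is $u^\star(x_0)$.*

*Proof:* We treat small batteries, establish a comparison inequality, and then exclude a smallest battery level at which play can differ from the MOCP. Fix a pure NE. Lemma 2 applies to it.

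*First step.* Choose $\kappa>0$ with $c_i-\kappa>\beta(c_i+\kappa)$ for all $i$. Choose $0<\eta_0\le\min_iP^i_{\max}$ so that $|\partial_i\Pi(u)-c_i|\le\kappa$ when $|u|_1\le\eta_0$.

On $\mathcal E=\{|x_t|_1\le\eta_0\}$, let player $i$ spend its whole battery at time $t$. It gains at least $(c_i-\kappa)x^i_{t+1}$ immediately and gives up at most $\beta(c_i+\kappa)x^i_{t+1}$ later. At an NE we must therefore have $x_{t+1}=0$ on $\mathcal E$. Lemma 2 gives $\mathcal E\subseteq\mathcal D_t$.

*Second step.* Fix $i$. Let $U_x(a)$ be its best payoff with battery $a$ when the others play $u^{\star,-i}(x)$. Thus $U_0$ is its value when it is alone. We have $U_0\ge U_x\ge0$, since $\partial_i\Pi$ is nonincreasing in $u^{-i}$. Also $U_0(a)>0$ for $a>0$.

The MOCP payoff of player $i$ is $J(x)=U_x(x^i)$. By uniqueness and Berge's theorem, $u^\star(x)$ is continuous in the product topology. Hence $J$ is uniformly continuous.

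We claim that $U_0-U_x$ is nondecreasing, that is,
$$U_x(a')+U_0(a)\le U_x(a)+U_0(a')\qquad(a<a'). \tag{22}$$
Let the sequences $v$ and $w$ attain the two values on the left. If $\sum_tv_t\le a$, the claim is immediate. Otherwise, choose $0\le d_t\le(v_t-w_t)^+$ with $\sum_td_t=\sum_tv_t-a$. This is possible because $\sum_tw_t\le a$.

The sequences $v-d$ and $w+d$ are feasible with batteries $a$ and $a'$. Wherever $d_t>0$ we have $w_t\le v_t-d_t$, and $\partial_i\Pi$ is nonincreasing in every coordinate. Adding $d_t$ to $w_t$ therefore gains at least as much as removing it from $v_t$ loses. This proves (22).

*Third step.* Suppose that the NE is not $u^\star(x_0)$, so that $\mathbb P(\mathcal D_0)=0$. Define
$$b=\inf_t\ \operatorname*{ess\,inf}_{\mathcal D_t^c}|x_t|_1.$$
It is finite, and $b\ge\eta_0$ by the first step.

On $\mathcal D_s^c$, the event $\mathcal D_{s+1}^c$ has positive conditional probability by Lemma 2. Since $x_{s+1}$ is $\mathcal F_s$-measurable,
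$$|x_{s+1}|_1\ge b\quad\text{on }\mathcal D_s^c. \tag{23}$$
Given $\eta>0$, choose a time $t$, a player $i$ and an $\mathcal F_t$-measurable event $\mathcal E\subseteq\mathcal D_t^c$ of positive probability on which
$$|x_t|_1<b+\eta,\qquad x^i_t\ge b/Q.$$
Let $\tau\le\infty$ be the first time $s>t$ at which $\mathcal D_s$ occurs. By (23), on $\mathcal E$ the strategies prescribe a total expenditure below $\eta$ during $[t,\tau)$. From $\tau$ on they prescribe $u^\star(x_\tau)$.

These statements concern almost every finite observation history. They remain true after a deviation, provided that $x_s$ denotes the state computed from the prescribed strategies.

Below, payoffs are discounted to time $t$, and $o(1)$ is uniform as $\eta\to0$. On $\mathcal E$, the equilibrium payoff of player $i$ is at most
$$\beta^{\tau-t}J(x_\tau)+o(1)\le\beta J(x_t)+o(1), \tag{24}$$
where terms containing $\beta^{\tau-t}$ are zero if $\tau=\infty$.

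Now let player $i$ deviate on $\mathcal E$. Until $\tau$, it follows an optimal sequence for $U_0(x^i_t)$. From $\tau$ on, it uses its remaining battery $a$ to respond optimally to $u^{\star,-i}(x_\tau)$. Both choices can be made measurably, by the measurable maximum theorem. The other players spend less than $\eta$ before $\tau$, so by (22) the payoff is at least
$$\begin{aligned}
&U_0(x^i_t)-\beta^{\tau-t}\big[U_0(a)-U_{x_\tau}(a)\big]-o(1)\\
&\qquad\ge U_0(x^i_t)-\beta^{\tau-t}\big[U_0(x^i_t)-J(x_\tau)\big]-o(1)\\
&\qquad\ge(1-\beta)U_0(x^i_t)+\beta J(x_t)-o(1).
\end{aligned}$$
Here we used $U_0(x^i_t)\ge U_{x_\tau}(x^i_t)\ge J(x_\tau)$. This payoff exceeds (24) by at least $(1-\beta)U_0(b/Q)-o(1)$, which is positive for small $\eta$. This contradicts the equilibrium property. ∎

### B. The multiple access game

In [1, Sec. VII], user $i$ receives
$$\log\Big(1+\frac{|h^i|^2u^i_t}{1+\sum_{j\ne i}|h^j|^2u^j_t}\Big)+\alpha x^i_t.$$
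We choose battery units so that the discharge factor is one. Up to a constant, the discounted battery term equals a cost $\alpha'=\alpha\beta/(1-\beta)$ per unit of power. The game thus has the form (21) with
$$\Pi(u)=\log\Big(1+\sum_i|h^i|^2u^i\Big)-\alpha'\sum_iu^i.$$

**Corollary 1.** *Fix $\alpha>0$ and $\beta\in(0,1)$. For almost all channel gains with $\min_i|h^i|^2>\alpha'$, the MOCP solution is the only pure NE of the multiple access game. This holds for all initial batteries, all peak powers, all sensors (4) and all $\sigma>0$.*

*Proof:* Only the uniqueness of the MOCP solution needs to be checked. Every solution exhausts every battery. Otherwise, since $u_t\to0$ and $c_i>0$, spending a little more at a late time would improve it.

Suppose that $u\ne u'$ are two solutions. Strict concavity of the logarithm implies that they have the same received power at each time. The array $|h^i|^2(u^i_t-u'^{\,i}_t)$ therefore has zero row and column sums.

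Its support is a bipartite graph on users and times with no vertex of degree one. There are finitely many users, so the graph contains a cycle $i_1,t_1,\dots,i_k,t_k$. Put $t_0=t_k$. On the edges of this cycle, the powers of the solution $(u+u')/2$ lie strictly between their bounds.

Move a small amount of received power of each user $i_j$ from time $t_{j-1}$ to time $t_j$. This is feasible with either sign, and it leaves the logarithms unchanged. Optimality requires
$$\sum_{j=1}^k\frac{\beta^{t_j}-\beta^{t_{j-1}}}{|h^{i_j}|^2}=0.$$
This is one of countably many nontrivial linear relations among the numbers $|h^i|^{-2}$. Almost all gains satisfy none of them. ∎

## VII. Conclusions

We studied when the control problem of a concave DPG also solves the game with noisy feedback. With linear dynamics, private constraints and a stable steady state at which they are slack, uniqueness among stabilizing pure equilibria is decided by comparing $\rho(\sigma)$ with $1/\beta$. Above the level $\bar\sigma$, uniqueness holds among all equilibria. For the battery games of Sec. VI, it holds among all pure equilibria at every positive noise level.

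We have not decided the critical case $\sigma=\sigma^\star$. For $\sigma^\star<\sigma\le\bar\sigma$, we have not excluded mixed equilibria or equilibria that keep leaving a neighborhood of the steady state. Theorem 3 also leaves mixed equilibria open. Shared constraints, which can produce many equilibria even in open loop, and noise in the state equation are outside our model.
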